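# Which Update Process Minimizes the Worst Case Age of Information in a Preemptive Queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures how stale the freshest update at a destination is. In the single server last come first serve queue with preemption, it depends strongly on the shape of the service time distribution. We ask how a source should generate updates when it has no feedback, the service times are i.i.d., and only their mean $1/\mu$ is known. We show that the smallest average age it can guarantee is exactly $2/\mu$, and that the smallest peak age it can guarantee is exactly $e/\mu$. Each is attained by an explicit renewal process. With rates optimized, periodic generation guarantees only $(3/2+\sqrt2)/\mu$ and $4/\mu$, which is worse than Poisson generation. For average age, we also find an optimal renewal process at every prescribed generation rate, and show that periodic generation is optimal at none. When the service time distribution is known and the rate is free, determinacy costs little. The best period is then within a factor $1.0440\ldots$ of the smallest average age achievable without feedback, and this factor is sharp.

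## I. Introduction

A remote monitor or controller acts on the last update it received, so its performance depends on how old that update is. Age of information (AoI) records this quantity as a function of time [1]. A simple way to keep it small is to let each new update displace the one in service. This is the last come first serve queue with preemptive service (LCFSp).

Talak, Karaman, and Modiano [2] fixed the generation and service rates, and asked which distributions minimize age. For the LCFSp queue they showed that periodic generation is best when service is exponential, and that deterministic service is worst when generation is Poisson. Inoue et al. [3] obtained related convex order comparisons. Soysal and Ulukus [4] observed that, for non-exponential service, the best inter-generation time distribution changes with the load.

Later work optimizes preemption for a known service time distribution, using the state of the server [5]–[8]. Feedback can also be used to learn an unknown distribution [9], and robust queueing has been used to approximate peak age [10]. Without feedback, Wegener and Jorswieck [11] recently showed that a constant blocklength need not be age optimal on a known erasure channel. They observed numerically that the loss in average age is small.

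A source without feedback cannot learn the service time distribution, and may know little more than its mean. In this work, we let the source choose the generation process, and let an adversary then choose any service time distribution with mean $1/\mu$. We ask *what age the source can guarantee, and whether determinacy gives the best guarantee*. The results in [2], [3] evaluate the guarantee of a Poisson source. To our knowledge, the problem of optimizing the guarantee has not been posed.

We solve this problem over all generation processes that do not use feedback. The guarantees, with the rate optimized in each column, are as follows.

| | Periodic | Poisson | Optimal |
|---|---|---|---|
| Average age | $(3/2+\sqrt2)/\mu$ | $e/\mu$ | $2/\mu$ |
| Peak age | $4/\mu$ | $(e+1)/\mu$ | $e/\mu$ |

For average age, the optimal inter-generation time has an exponentially *increasing* density on $[0,2/\mu]$. It makes the queue insensitive: every service time distribution on this interval with mean $1/\mu$ gives the same average age. Uniform service holds every generation process to at least that age. We also solve the average age problem over renewal processes of any prescribed rate.

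We then ask how much of the loss from determinacy remains when the service time distribution is known. With a free rate, the best period exceeds the optimal average age by at most a factor $1.0440\ldots$, and no smaller factor holds for all distributions. The same constant is sharp in the model of [11], which explains the numerical observation made there.

Some of the ideas have precedents outside AoI. Randomizing a timeout so that the adversary becomes indifferent is standard in the ski rental problem, where a truncated exponential density also appears [12]; see [13] for ski rental with moment information. Optimality of a fixed timeout for a known distribution goes back to [14], and restarts under partial moment information are studied in [15].

Section II gives the model and the age expressions. Sections III and IV treat the worst case average and peak age. Section V treats a known service time distribution, and Section VI concludes.

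## II. Age of Information

Packets are generated at times $0=t_0\le t_1\le\cdots$, with $t_i\to\infty$ and inter-generation times $X_i=t_{i+1}-t_i$. The service times $S_i$ are i.i.d. copies of a finite random variable $S\ge0$.

A *schedule* is any such sequence of generation times, deterministic or random, that is independent of the service times. It is a *renewal* schedule if the $X_i$ are i.i.d. copies of some $X$ with $0<\mathbb E[X]<\infty$. Its rate is then $\lambda=1/\mathbb E[X]$, and it is *periodic* if $X$ is constant.

Each packet enters service when it is generated. Packet $i$ is *informative* if $S_i<X_i$, in which case the age $A(t)$ drops to $S_i$ at time $t_i+S_i$. Otherwise it is preempted and never reduces the age. Between drops, $A(t)$ grows at unit rate. We take $A(t)$ to be left continuous, with $A(0)$ a positive constant. The average and peak age are

$$
A^{\rm ave}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TA(t)\,dt,\qquad
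A^{\rm p}=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{k=1}^nP^k .
$$

Here $P^k$ is the age just before the $k$th drop, and $P^k=\infty$ if there is no such drop. The *worst case* ages of a schedule are

$$
W^{\rm ave}=\sup_{S:\ \mathbb E[S]=1/\mu}A^{\rm ave},\qquad W^{\rm p}=\sup_{S:\ \mathbb E[S]=1/\mu}A^{\rm p}.
$$

We use the following notation for the two distributions:

$$
F(x)=\mathbf P[S<x],\qquad m(x)=\mathbb E[\min(S,x)]=x-\int_0^xF(u)\,du,
$$

$$
H(s)=\mathbf P[X>s],\qquad M(s)=\mathbb E[\min(X,s)]=\int_0^sH(u)\,du .
$$

**Lemma 1.** *For a deterministic schedule with inter-generation times $x_i$, let $b_i=\mathbb E[A(t_i)]$. Then*

$$
\mathbb E[A(t_i+u)]=u+(1-F(u))\,b_i,\qquad 0\le u\le x_i, \tag{1}
$$

*and the expected area under the age curve on $[t_i,t_{i+1}]$ is $x_i^2/2+b_i\,m(x_i)$. For a renewal schedule,*

$$
A^{\rm ave}=\frac{\mathbb E[X^2]}{2\mathbb E[X]}+\frac{\mathbb E[M(S)]}{\mathbb E[H(S)]},\qquad
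A^{\rm p}=\frac{\mathbb E[X]+\mathbb E[S\,H(S)]}{\mathbb E[H(S)]}, \tag{2}
$$

*and both are infinite if $\mathbb E[H(S)]=0$.*

*Proof.* The age at time $t_i+u$ is $u$ if $S_i<u$, and $A(t_i)+u$ otherwise. Since $S_i$ is independent of $A(t_i)$, this gives (1). Integrating (1) gives the area.

The expressions (2) are [2, Lemma 2], because $\mathbb E[H(S)]=\mathbf P[S<X]$ and $\mathbb E[M(S)]=\mathbb E[\min(X,S)]$. That lemma assumes one of the distributions to be continuous. The renewal reward derivation in [4, Section IV] allows general distributions, and applies with ties counted as preemptions. ∎

A lower bound that holds uniformly over deterministic schedules at each finite horizon extends to random schedules by conditioning. We use this below without further comment.

## III. Worst Case Average Age

We first identify a service time distribution against which no schedule does well.

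**Lemma 2.** *Let $S$ be uniform on $[0,\gamma]$. Every schedule satisfies $\mathbb E[A(t)]\ge\gamma(1-e^{-t/\gamma})$ for all $t$, and hence $A^{\rm ave}\ge\gamma$. A renewal schedule has $A^{\rm ave}=\gamma$ if and only if $X\le\gamma$ almost surely.*

*Proof.* The bound holds at $t_0=0$. Suppose $b_i\ge\gamma(1-\delta)$, where $\delta=e^{-t_i/\gamma}$. For $u\le\min(x_i,\gamma)$, (1) gives

$$
\mathbb E[A(t_i+u)]\ge u+\Big(1-\frac u\gamma\Big)\gamma(1-\delta)=\gamma-\gamma\delta\Big(1-\frac u\gamma\Big)\ge\gamma\big(1-\delta e^{-u/\gamma}\big).
$$

For $\gamma<u\le x_i$, the expected age is $u>\gamma$. The bound follows by induction on $i$.

For the last claim, note that $F(x)\le x/\gamma$ and $m(x)\ge x-x^2/(2\gamma)$, with equality in both exactly when $x\le\gamma$. The second term of $A^{\rm ave}$ in (2) is $\mathbb E[m(X)]/\mathbb E[F(X)]$. When $\mathbb E[X^2]<\infty$, this term is therefore at least $\gamma-\mathbb E[X^2]/(2\mathbb E[X])$, with equality exactly when $X\le\gamma$ almost surely. When $\mathbb E[X^2]=\infty$, the age is infinite. ∎

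We next construct a schedule against which uniform service is the worst case. The construction works for any concave moment of $S$.

**Lemma 3.** *Let $\varphi$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi\not\equiv0$. Let $\gamma>0$ and $\bar\varphi=\frac1\gamma\int_0^\gamma\varphi(u)\,du$. There is a renewal schedule such that $A^{\rm ave}\le\gamma$ whenever $\mathbb E[\varphi(S)]\le\bar\varphi$. Equality holds if $\mathbb E[\varphi(S)]=\bar\varphi$ and $S\le\gamma$ almost surely.*

*Proof.* As $c$ increases from $0$ to $\infty$, the integral $\int_0^\gamma e^{-u/c}\varphi'(u)\,du$ increases continuously from $0$ to $\varphi(\gamma)$. Since $0<\bar\varphi<\varphi(\gamma)$, we can choose $c$ so that it equals $\bar\varphi$. For $0\le s\le\gamma$, define

$$
H(s)=\frac1{\bar\varphi}\int_0^{\gamma-s}e^{-v/c}\varphi'(s+v)\,dv=\frac{e^{s/c}}{\bar\varphi}\int_s^\gamma e^{-u/c}\varphi'(u)\,du. \tag{3}
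$$

The first form shows that $H$ is nonincreasing, with $H(0)=1$ and $H(\gamma)=0$. It thus defines an inter-generation time $X\le\gamma$. The second form shows that $H$ is absolutely continuous, with $cH'=H-c\varphi'/\bar\varphi$. Integrating from $0$, we get

$$
M(s)-cH(s)=c\Big(\frac{\varphi(s)}{\bar\varphi}-1\Big),\qquad 0\le s\le\gamma. \tag{4}
$$

Beyond $\gamma$, the left side is constant and the right side is nondecreasing. Hence $\mathbb E[\varphi(S)]\le\bar\varphi$ implies $\mathbb E[M(S)]\le c\,\mathbb E[H(S)]$. This also forces $\mathbb E[H(S)]>0$, because $M+H>0$ everywhere. By (2),

$$
A^{\rm ave}\le\frac{\mathbb E[X^2]}{2\mathbb E[X]}+c,
$$

with equality if $\mathbb E[\varphi(S)]=\bar\varphi$ and $S\le\gamma$. Uniform service on $[0,\gamma]$ is one such case, so the right side equals $\gamma$ by Lemma 2. ∎

Let $c_*=1.2550\ldots$ be the positive solution of $c\,(1-e^{-2/c})=1$, and let $X^*$ have density

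$$
\mu\,e^{-(2-\mu x)/c_*},\qquad 0\le x\le 2/\mu. \tag{5}
$$

**Theorem 1.** *For the LCFSp queue:*

1. *Every schedule has $W^{\rm ave}\ge2/\mu$.*
2. *The renewal schedule (5), whose rate is $\mu/c_*$, has $W^{\rm ave}=2/\mu$. Its average age is exactly $2/\mu$ for every service time distribution on $[0,2/\mu]$ with mean $1/\mu$.*
3. *A renewal schedule has $W^{\rm ave}=2/\mu$ if and only if $X$, conditioned on $X>0$, has density (5).*

*Proof.* Scale time so that $\mu=1$. Part 1 is Lemma 2 with $\gamma=2$. For part 2, apply Lemma 3 with $\varphi(s)=s$ and $\gamma=2$. Then $\bar\varphi=1$ and $c=c_*$, and (3) becomes $H(s)=c_*(1-e^{-(2-s)/c_*})$, which is the tail of (5). Setting $s=2$ in (4) gives $\mathbb E[X^*]=c_*$. Part 3 is proved in Appendix A. ∎

The lower bound uses a single service time distribution, so it also applies to a source that is told the distribution. In the worst case, knowing the mean is as good as knowing everything about $S$.

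Lemmas 2 and 3 also cover heavy tailed service with infinite mean. If the source knows only that $\mathbb E[S^p]\le\sigma$, for some $0<p\le1$, then the best guarantee on average age is exactly $((1+p)\sigma)^{1/p}$.

### A. D/G/1 and M/G/1 Queues

Let $\mu=1$. With period $x\le1$, the service time $S=1$ prevents every delivery. With period $x>1$, we have $m(x)\le1$, and $F(x)\ge1-1/x$ by Markov's inequality. Both are equalities when $S\in\{0,x\}$. Therefore

$$
W^{\rm ave}_{\rm D/G/1}=\frac x2+\frac{x}{x-1}. \tag{6}
$$

The minimum is $3/2+\sqrt2$, attained at $x=1+\sqrt2$. The convention on ties plays no role here, since the atom can be moved slightly beyond $x$.

For Poisson generation, deterministic service is the worst case [2, Theorem 5]. This gives $W^{\rm ave}_{\rm M/G/1}=e^\lambda/\lambda$, whose minimum is $e$.

**Preemptive vs Infinite Server Queue:** In the G/G/$\infty$ queue, the worst case average age is $\mathbb E[X^2]/(2\mathbb E[X])+1/\mu$ by [2, Theorem 7]. Periodic generation minimizes it at any given rate. Preemption changes the answer because it turns the period into a deadline, and the adversary can spend its whole mean on packets that just miss that deadline.

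### B. G/G/1 Queue with a Given Rate

We now prescribe both rates, as in [2], and optimize over renewal schedules. Let $\mu=1$ and $L=1/\lambda$. Write

$$
q_c(y)=c\,(1-e^{-y/c}),
$$

which, for $y>0$, increases from $0$ to $y$ as $c$ increases. For each $r>1$ with $r\ge L$, let $c_r$ solve $q_{c_r}(r)=1$, and set

$$
\eta=\frac L{r-1},\qquad c=\max(\eta,c_r),\qquad N(s)=\eta\,\big[s-1+q_c(r-s)\big]. \tag{7}
$$

Let $a$ be the largest $s\in[0,r]$ with $N(s)\ge s$. Let $X^{(r)}$ have density $(\eta/c)\,e^{-(r-x)/c}$ on $(a,r)$, with its remaining mass at $a$.

**Theorem 2.** *Let $\mu=1$ and $\lambda>0$. The minimum of $W^{\rm ave}$ over renewal schedules of rate $\lambda$ is*

$$
\min_{r>1,\ r\ge L}V(r),\qquad\text{where}\quad V(r)=\frac{r^2}{2(r-1)}+\frac{(\eta-1)\,a^2}{2L}.
$$

*It is attained by $X^{(r)}$ at a minimizing $r$, and it equals $2$ if and only if $\lambda\ge1/c_*$. Periodic generation does not attain it for any $\lambda$.*

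*Proof.* See Appendix B. ∎

For example, at $\lambda=1/2$ the choice $r=3$ already guarantees an average age of $9/4$. Periodic generation at that rate guarantees $3$, and Poisson generation guarantees $2\sqrt e$.

## IV. Worst Case Peak Age

We first show that, for a fixed service time distribution, no schedule beats the best period. This is the fixed timeout argument of [14]; see [6] for a counterpart with feedback.

**Lemma 4.** *If $x+\mathbb E[S\,\mathbb I_{\{S<x\}}]\ge vF(x)$ for all $x\ge0$, then every schedule has $A^{\rm p}\ge v$.*

*Proof.* Fix a deterministic schedule, and let $\nu_k$ be the index of the $k$th informative packet. We may assume that every $\nu_k$ is almost surely finite. For $n\ge2$,

$$
\sum_{k=1}^nP^k=A(0)+t_{\nu_n}+\sum_{k=1}^nS_{\nu_k}\ \ge\sum_{i\le\nu_{n-1}}\big(x_i+S_i\mathbb I_{\{S_i<x_i\}}\big).
$$

The event $\{i\le\nu_{n-1}\}$ is independent of $S_i$. The expectation of the right side is therefore at least $v\sum_i\mathbf P[i\le\nu_{n-1}]F(x_i)=v(n-1)$. ∎

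**Theorem 3.** *For the LCFSp queue, every schedule has $W^{\rm p}\ge e/\mu$. Equality holds for the renewal schedule with inter-generation time density*

$$
\frac{e}{e-1}\cdot\frac{\mu}{(e-\mu x)^2},\qquad 0\le x\le\frac{e-1}\mu. \tag{8}
$$

*The minimum of $W^{\rm p}$ is $4/\mu$ over periodic schedules, and $(e+1)/\mu$ over Poisson schedules.*

*Proof.* Let $\mu=1$.

**Lower Bound:** Let $S$ have density $1/(e-s)$ on $[0,e-1]$. For $x\le e-1$,

$$
x+\mathbb E[S\,\mathbb I_{\{S<x\}}]=\int_0^x\Big(1+\frac s{e-s}\Big)ds=eF(x).
$$

Taking $x=e-1$ shows that $\mathbb E[S]=1$. For larger $x$, the left side increases while $F(x)=1$. Lemma 4 gives $A^{\rm p}\ge e$.

**Upper Bound:** Let $\kappa=e/(e-1)$. For the density (8), we have $H(s)=\kappa(e-1-s)/(e-s)$ on $[0,e-1]$, and $\mathbb E[X]=\kappa(e-2)$. Thus

$$
(e-s)H(s)\ge\kappa(e-1-s)\qquad\text{for all }s\ge0 .
$$

If $\mathbb E[S]=1$, taking expectations gives $\mathbb E[(e-S)H(S)]\ge\mathbb E[X]$. By (2), this says that $A^{\rm p}\le e$.

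**Periodic and Poisson Generation:** A period $x\le1$ has $W^{\rm p}=\infty$. For $x>1$, the service time $S\in\{0,x\}$ with mean $1$ gives $A^{\rm p}=x^2/(x-1)\ge4$. For $x=2$, the inequality $(4-s)\mathbb I_{\{s<2\}}\ge4-2s$ gives $A^{\rm p}\le4$ as above. For Poisson generation, [2, Theorem 5] gives $W^{\rm p}=e^\lambda/\lambda+1$, whose minimum is $e+1$. ∎

## V. Known Service Time Distribution

We now let the source tune its schedule, including the rate, to the distribution of $S$. By Lemma 4 and (2), determinacy then loses nothing in peak age. For average age, let

$$
A_{\rm D}=\inf_{x>0}\Big\{\frac x2+\frac{m(x)}{F(x)}\Big\}
$$

be the infimum over periodic schedules. Let $\tau=0.9692\ldots$ be the positive solution of $e^\tau=\tau+5/3$, and put

$$
g=\frac{e^{-\tau}}9=0.04215\ldots
$$

**Theorem 4.** *For the LCFSp queue, with any service time distribution and any schedule,*

$$
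A_{\rm D}\le\frac{1}{1-g}\,A^{\rm ave}.
$$

*The constant $1/(1-g)=1.0440\ldots$ cannot be reduced, even for service times that take only two values.*

*Proof.* See Appendix C. ∎

In the extremal examples, service is almost always a constant, but is occasionally very short. A rapid burst of updates tries for the short service, and one long gap guarantees a delivery. Used alone, the two strategies give nearly the same age. Alternating them does better.

The proof also applies to the model of [11]. There, each update uses a blocklength $x$ from a finite set, and is received at the end of the block with probability $F(x)$. The supremum, over all such systems, of the relative reduction in average age from varying the blocklength is exactly $g$. The details are at the end of Appendix C.

**Randomization vs Knowledge:** Inequality (12) in Appendix C implies $A_{\rm D}\le2\,\mathbb E[S]$. A periodic source can therefore approach the guarantee $2/\mu$ if it may tune its period to the distribution. By (6), it cannot do so from the mean alone. The randomization in (5) makes up exactly for the missing information.

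## VI. Conclusion

We studied the LCFSp queue with i.i.d. service times and a source that has no feedback. If only the mean service time is known, the best guarantees are $2/\mu$ for average age and $e/\mu$ for peak age. Periodic generation exceeds both by more than 45%. If the distribution is known and the rate is free, it loses nothing in peak age and less than 4.41% in average age. At prescribed rates below $\mu/c_*$ our solution is restricted to renewal schedules, and we leave open whether correlated inter-generation times improve on it.

## Appendix

### A. Proof of Theorem 1, Part 3

Let $\mu=1$. We need the following standard form of moment duality.

**Lemma 5.** *Let $X$ have mean $L\in(0,\infty)$, and let $c>0$. Then $\mathbb E[M(S)]\le c\,\mathbb E[H(S)]$ for all $S$ with mean $1$ if and only if there is an $\eta\in(0,c]$ such that*

$$
M(s)-cH(s)\le\eta\,(s-1)\qquad\text{for all }s\ge0. \tag{9}
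$$

*Proof.* Sufficiency follows by taking expectations. For necessity, let $\psi=M-cH$. Taking $S=1$ gives $\psi(1)\le0$. Taking $S$ supported on two points $s<1<u$ gives

$$
\frac{\psi(u)}{u-1}\le\frac{-\psi(s)}{1-s}.
$$

Let $\eta$ be the infimum of the right side over $0\le s<1$. Then (9) holds, and $\eta\le-\psi(0)\le c$. Finally, $\eta>0$ because $\psi(u)\to L>0$ as $u\to\infty$. ∎

An atom of $X$ at zero does not change (2). This proves the "if" direction of part 3.

Conversely, suppose $W^{\rm ave}=2$, and let $L=\mathbb E[X]$. By Lemma 2, $X\le2$ almost surely, and uniform service on $[0,2]$ attains the worst case. Apply Lemma 5 with $c=2-\mathbb E[X^2]/(2L)>0$.

Both sides of (9) have mean zero under uniform service. They therefore agree almost everywhere on $[0,2)$, and so everywhere on $[0,2)$ by right continuity. Letting $s\uparrow2$ gives $L-cH(2-)=\eta$, while (9) at $s=2$ gives $L\le\eta$. Hence $\eta=L$.

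The solution of $M-cM'=L(s-1)$ with $M(2)=L$ is $M(s)=L[s-1+q_c(2-s)]$. The condition $M(0)=0$ forces $c=c_*$. Thus $H(s)=(L/c_*)\,q_{c_*}(2-s)$, which is a constant multiple of the tail of (5). ∎

### B. Proof of Theorem 2

**1. A Computation:** Fix $r>1$ with $r\ge L$, and let $\eta=L/(r-1)$. For the moment allow any $c\ge\max(\eta,c_r)$, and define $N$ and $a$ from this $c$ as in Section III-B. The function $N$ is strictly concave, and

$$
N(0)\ge0,\qquad N(r)=L\le r,\qquad N'(r)=0,\qquad N-cN'=\eta(s-1).
$$

It follows that $N(a)=a$ and $N'(a)\le1$. Moreover, $\min(s,N(s))$ equals $s$ on $[0,a]$ and $N(s)$ on $[a,r]$. Integrating the differential equation gives

$$
\int_a^rN(s)\,ds=c(L-a)+\frac\eta2\big[(r-1)^2-(a-1)^2\big].
$$

Using $\eta(r-1)=L$, we obtain

$$
c+\frac1L\int_0^r\big[L-\min(s,N(s))\big]ds=\frac{r^2}{2(r-1)}+\frac{(\eta-1)a^2+2(c-\eta)a}{2L}. \tag{10}
$$

We will also use $\mathbb E[X^2]/2=\int_0^\infty[L-M(s)]\,ds$, which holds for any $X$ with mean $L$.

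**2. Achievability:** Take $c=\max(\eta,c_r)$. If $c=c_r$, then $N(0)=0$ and $N'(0)=\eta/c\le1$, so $a=0$. Thus $(c-\eta)a=0$ in every case, and (10) equals $V(r)$.

The tail of $X^{(r)}$ is $1$ on $[0,a)$ and $N'$ on $[a,r]$. This is a valid tail because $N'(a)\le1$. Hence $M(s)=\min(s,N(s))$ on $[0,r]$, and $\mathbb E[X^{(r)}]=L$.

Inequality (9) is an equality on $[a,r]$, and so it also holds beyond $r$. On $[0,a)$ it reads $s-c\le\eta(s-1)$. This linear inequality holds at $s=0$ because $c\ge\eta$, and at $s=a$ because $a-c\le a-cN'(a)=\eta(a-1)$. By Lemma 5, (2), and (10), the schedule $X^{(r)}$ has $W^{\rm ave}\le V(r)$.

If $L>1$ and $r=L$, then $a=L$ and $X^{(r)}$ is periodic. In this case $V(L)=L/2+L/(L-1)$, in agreement with (6).

**3. Converse:** Let $X$ have mean $L$ and finite $W^{\rm ave}$. Put $\tilde c=W^{\rm ave}-\mathbb E[X^2]/(2L)>0$. Lemma 5 gives an $\eta\in(0,\tilde c]$ for which (9) holds with $\tilde c$. Set $r=1+L/\eta$.

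If $r<L$, then $L>1$ and $\tilde c\ge\eta>L/(L-1)$. Since $\mathbb E[X^2]\ge L^2$, we get $W^{\rm ave}>V(L)$.

Now suppose $r\ge L$. Let $c,N,a$ be as in Section III-B, and let $\tilde N,\tilde a$ be defined with $\tilde c$ in place of $c$. By (9), the difference $D=M-\tilde N$ satisfies $D-\tilde cD'\le0$ almost everywhere on $[0,r]$. So $D(s)e^{-s/\tilde c}$ is nondecreasing. Since $D(r)\le0$, we have $M\le\tilde N$ on $[0,r]$.

In particular $\tilde N(0)\ge0$, which means $\tilde c\ge c_r$. Therefore $\tilde c\ge c$, $\tilde N\ge N$, and $\tilde a\ge a$. As $M(s)\le\min(s,\tilde N(s))$ on $[0,r]$, (10) yields

$$
W^{\rm ave}\ge\frac{r^2}{2(r-1)}+\frac{(\eta-1)\tilde a^2+2(\tilde c-\eta)\tilde a}{2L}.
$$

If $\eta\ge1$, the last numerator is at least $(\eta-1)a^2$. If $\eta<1$, then $c=c_r>1$ and $a=0$. The numerator is then nonnegative, because $(\eta-1)\tilde a=\eta-\tilde c\tilde N'(\tilde a)\ge\eta-\tilde c$. In both cases $W^{\rm ave}\ge V(r)$.

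**4. Attainment:** By strict concavity, $N(s)-s$ is positive on $(0,a)$ and negative on $(a,r]$. Hence $a$ and $V$ are continuous in $r$. Since $a>0$ implies $\eta>c_r>1$, we have $V(r)\ge r^2/(2(r-1))$. This bound diverges as $r\downarrow1$ or $r\to\infty$, so the minimum is attained. By part 3 of Theorem 1, it equals $2$ exactly when $L\le c_*$.

**5. Periodic Generation:** If $L\le1$, the periodic schedule has $W^{\rm ave}=\infty$. Let $L>1$ and $r=L+\epsilon$. At $\epsilon=0$ we have $q_\eta(r)>1$, since $e^{L-1}>L$. Thus, for small $\epsilon>0$,

$$
c=\eta=\frac L{L-1+\epsilon},\qquad N(s)\ge L-\frac{(r-s)^2}2 .
$$

For such $\epsilon$ we have $N(L-\epsilon)\ge L-2\epsilon^2\ge L-\epsilon$, and so $a\ge L-\epsilon$. Hence $X^{(r)}$ lies in $[L-\epsilon,L+\epsilon]$, and

$$
V(r)\le\frac L2+\frac{\epsilon^2}{2L}+\frac L{L-1+\epsilon}.
$$

For small $\epsilon$, this is strictly less than the periodic value (6) at $x=L$. ∎

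### C. Proof of Theorem 4

The quantity $A_{\rm D}$ is finite, and the bound is trivial if it is zero. Scale time so that $A_{\rm D}=1$. Then

$$
m(x)\ge(1-x/2)\,F(x)\qquad\text{for all }x\ge0. \tag{11}
$$

Let $D(x)=\int_0^xF(u)\,du-x^2/2$. Inequality (11) says that $(1-x/2)D'+D\le0$ almost everywhere. So $D(x)/(1-x/2)^2$ is nonincreasing on $[0,1]$, and $D\le0$ there. As $m$ is nondecreasing, we conclude that

$$
m(x)\ge x-x^2/2\quad(x\le1),\qquad m(x)\ge1/2\quad(x\ge1). \tag{12}
$$

**1. A Potential Function:** Let $k(v)=\min(g/v,\,1/3)$, and define

$$
\Psi(b)=\int_0^{\min(b,1)}\big[1-k(1-u)\big]du .
$$

This function is nondecreasing and takes values in $[0,1]$. We claim that for all $b,x\ge0$, with $b'=x+(1-F(x))b$,

$$
\frac{x^2}2+b\,m(x)+\Psi(b')-\Psi(b)\ge(1-g)\,x. \tag{13}
$$

Given the claim, fix a deterministic schedule and sum (13) over its intervals in $[0,T]$, truncating the last one at $T$. By Lemma 1, $\mathbb E\int_0^TA(t)\,dt\ge(1-g)T-1$. This proves the bound in the theorem.

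**2. Reduction:** The left side of (13) is nondecreasing in $b$ for $b\ge1$, so we may assume $b\le1$. The case $x=0$ is trivial.

For $0<x\le1$, let $f=\max(F(x),x)$. By (11) and (12), $(1-x/2)f\le m(x)\le x$. Also, $b'\ge x+(1-f)b$. It therefore suffices to prove (13) with $m(x)$ replaced by $(1-x/2)f$ and $b'$ replaced by $x+(1-f)b$, whenever

$$
0\le b\le1,\qquad0<x\le f\le1,\qquad(1-x/2)f\le x. \tag{14}
$$

The case $x>1$ follows from the case $x=f=1$. Indeed, there $m(x)\ge1/2$ and $b'\ge1$, and $x^2/2-(1-g)x$ is increasing.

After these replacements, $0\le b'\le1$ and

$$
\frac{x^2}2+b\Big(1-\frac x2\Big)f+(b'-b)-x=\frac x2\,(b'-b).
$$

With $y=1-b$ and $y'=1-b'$, the claim (13) becomes

$$
I:=\int_y^{y'}\Big(\frac x2-k(v)\Big)dv\le gx. \tag{15}
$$

This is trivial if $y'=y$.

**3. The Case $y'<y$:** Put $d=y-y'=x-bf$. Since $f\ge x$, we have $d\le xy$.

For $0<v\le y$, we have $k(v)\le(g+y-v)/y$. Indeed, if $v<g$, the right side exceeds $1$. If $v\ge g$, the inequality $g/v\le(g+y-v)/y$ is equivalent to $(v-g)(y-v)\ge0$. Integrating over $[y',y]$ gives

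$$
I\le\frac{gd}y+\frac{d^2}{2y}-\frac{xd}2\le gx .
$$

**4. The Case $y'>y$:** Now $b>x/f$. By (14),

$$
b'=x+(1-f)b\ge x/f\ge\max(x,\,1-x/2),
$$

and so $y'\le\min(1-x,\,x/2)$.

Suppose first that $x\le2/3$, and put $w=x/2\le1/3$. Then

$$
I\le J(w):=\int_0^w\max\big(w-g/v,\,0\big)\,dv .
$$

We have $J(w)=0$ for $w\le\sqrt g$, and $J(w)=w^2-g-g\ln(w^2/g)$ for $w\ge\sqrt g$. Thus $J$ is convex, with $J(0)=0$. By the choice of $\tau$,

$$
J(1/3)=g\,(e^\tau-1-\tau)=2g/3 .
$$

Hence $J(w)\le2gw=gx$.

Suppose next that $2/3\le x\le1$. The integrand in (15) is then nonnegative, so

$$
I\le K(x):=\int_0^{1-x}\Big(\frac x2-k(v)\Big)dv .
$$

Here $K(2/3)=J(1/3)=2g/3$ and $K'(x)=1/2-x+k(1-x)$. For $x\ge5/6$, we have $K'\le0$ because $k\le1/3$. For $2/3\le x\le5/6$, we have $K'\le0$ because $(x-1/2)(1-x)\ge1/18>g$. Thus $I\le2g/3\le gx$, which completes the proof of (13).

**5. Sharpness:** Let $S=\epsilon$ with probability $\epsilon$, and $S=2/3$ otherwise. A period $x\le\epsilon$ delivers nothing. A period $x\in(\epsilon,2/3]$ has $m(x)/F(x)\ge1$. A period $x>2/3$ has average age $x/2+\mathbb E[S]$. Hence $A_{\rm D}\to1$ as $\epsilon\to0$.

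Consider the schedule that repeats the following cycle: $\lfloor\tau/\epsilon\rfloor$ gaps of length $\epsilon+\epsilon^2$, then one gap of length $2/3+\epsilon$. Every cycle after the first starts with age $2/3+\epsilon$. By (1), the mean age after $j$ short gaps is $1+\epsilon-(1-\epsilon)^j/3$. By Lemma 1, the expected area of a cycle tends to

$$
\int_0^\tau\Big(1-\frac{e^{-t}}3\Big)dt+\frac29+\frac23\Big(1-\frac{e^{-\tau}}3\Big)=\tau+\frac23-\frac{1-e^{-\tau}}9 .
$$

The cycle length tends to $\tau+2/3=e^\tau-1$. The average age therefore tends to $1-e^{-\tau}/9=1-g$. ∎

**6. Blocklength Selection:** In the model of [11], a block of length $x$ maps the mean age $b$ to $x+(1-F(x))b$, and has expected area $x^2/2+bx$. These are the formulas of Lemma 1 with $m(x)=x$.

Scale time so that the best constant blocklength has average age $1$. Then (11) holds for every available blocklength, and (12) is immediate. So (13) holds for every block. The blocklengths are bounded, so the incomplete last block does not affect the limit, and $A^{\rm ave}\ge1-g$.

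For sharpness, take lengths $\epsilon$ and $2/3$, with success probabilities $\epsilon$ and $1$. The best constant blocklength has average age $1$, and the cycle in step 5, with these two lengths, again approaches $1-g$. For rational $\epsilon$, the lengths can be scaled to integers.
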